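# A multi-step projection method for pseudomonotone variational inequalities with few stiff directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be continuously differentiable and pseudomonotone on a Euclidean ball of radius $R$, and let the $j$th singular value of its Jacobian be at most $L_j$ at every point of the ball. The singular directions are unknown and may change from point to point. We show that the number of evaluations of $T$ that a randomized method needs, in the worst case, to solve the variational inequality with residual $\epsilon$ is
$$\min_m\; m\,(1+L_m^2R^2/\epsilon^2),$$
up to factors polylogarithmic in $2+L_1R/\epsilon$. This holds in every dimension $n$ and for every nonincreasing sequence $(L_j)$, with $L_{n+1}=0$. The upper bound is attained by a prediction-correction method with many predictors per correction. It extends to smooth strongly convex sets and, for the gap function, to all convex bodies, at a cost that depends on their shape. An example on a polytope shows that some dependence on the shape is unavoidable. Only evaluations of $T$ are counted.

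**MSC:** 47J20; 65K15; 90C33; 90C60

**Keywords:** variational inequalities; pseudomonotone operators; prediction-correction methods; singular values; oracle complexity

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and are now a common format for equilibrium, complementarity and optimization problems [2]. When the operator $T$ is available only through its values, they are usually solved by projection methods. The prototype is the extragradient method of Korpelevich [3],
$$\bar u=P_K[u-\rho T(u)],\qquad u^+=P_K[u-\rho T(\bar u)],$$
which makes one prediction and one correction. He [4] and Solodov and Svaiter [5] based the correction on a half-space that separates the iterate from the solutions. Fu [6] used two predictors. Bnouhachem, Ansari and Wen [7] combined two predictors with an optimal step along a combination of descent directions, for pseudomonotone $T$, and supported this design by one-step estimates and experiments. Longer prediction phases were used in [8] to enlarge the class of solvable nonmonotone problems. This line of work raises a basic question: when do more predictors reduce the total number of evaluations, and by how much?

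Two general bounds are known for a pseudomonotone operator with Lipschitz constant $L_1$ on a set of radius $R$ in $\mathbb R^n$. Extragradient methods reach residual $\epsilon$ in $O(L_1^2R^2/\epsilon^2)$ evaluations [9]. The ellipsoid method of Anagnostides *et al.* [10] depends on $L_1R/\epsilon$ only through logarithms, but is polynomial in $n$.

Neither bound helps when $n$ is large and $L_1$ is large because of a few stiff directions. As an example, take
$$T(u)=\phi(u)\Big(T_0(u)+\sum_{i=1}^{l}\psi_i(c_i(u))\nabla c_i(u)\Big)$$
with smooth data, where $T_0$ is monotone, the $c_i$ are convex, the $\psi_i$ are nondecreasing with values in $[0,1]$, and $0<\phi\le1$. This operator is pseudomonotone. However steep $\phi$ and the $\psi_i$ are, the $(l+2)$th singular value of its Jacobian is at most $\|T_0'\|+\sum_i\|\nabla^2c_i\|$. Its stiff directions need not lie in any fixed subspace of small dimension.

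Bounds that discount a few large eigenvalues are classical for the conjugate gradient method [11]. Liu *et al.* [12] and Doikov *et al.* [13] obtained such bounds for nonquadratic minimization, under assumptions that limit the variation of the Hessian. Other recent methods exploit gradients that lie near a fixed subspace [14], a known small block of variables in a saddle problem [15], or a small number of smooth pieces [16]. None of these results covers pseudomonotone operators. This class has two difficulties of its own.

- Adding a multiple of the identity can destroy pseudomonotonicity, so the usual proximal arguments are unavailable.
- Because of factors such as $\phi$, a point very close to an approximate solution can have a large residual.

In this paper we answer the question above for continuously differentiable pseudomonotone operators on a ball of radius $R$. Suppose that the $j$th singular value of $T'(u)$ is at most $L_j$ throughout the ball, set $L_{n+1}=0$, and put
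$$N^*=\min_{1\le m\le n+1} m\Big(1+\frac{L_m^2R^2}{\epsilon^2}\Big),\qquad \kappa=2+\frac{L_1R}{\epsilon}. \tag{1}$$
We give a randomized method that reaches residual $\epsilon$ with high probability in $O(N^*\log^3\kappa)$ evaluations (Theorem 2). We also show that every randomized method needs at least $cN^*/\log^3(2N^*)-1$ evaluations, with an absolute constant $c>0$ (Theorem 3).

Thus $O(m\log\kappa)$ predictors per correction replace $L_1$ by $L_m$ outside the logarithms, and no method can gain substantially more. The choices $m=1$ and $m=n+1$ correspond to the two known regimes. Smooth strongly convex sets, equations and general convex bodies are treated in Theorem 2 and its corollaries. Theorem 4 shows that the bound fails on some polytopes.

Several ingredients are borrowed. The predictors are centers of gravity [17], taken for a Gaussian measure as in [18]. The correction is of Haugazeau type [19], and the local scaling is of Dikin type [20]. The lower bounds use the technique of hidden coordinates [21, 22]. The new ingredients are a volume estimate for the solutions of pseudomonotone problems on moving balls (Theorem 1) and a restart that turns this estimate into an approximate solution. The estimate is related in spirit to Minty's parametrization [23] and to the sliding paraboloid argument for elliptic equations [24], but it needs neither monotonicity nor a potential.

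## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $T:K\to\mathbb R^n$ be continuous. The problem $VI(T,K)$ asks for $u^*\in K$ with
$$\langle T(u^*),v-u^*\rangle\ge0\quad\forall v\in K. \tag{2}$$
It has a solution [2]. The operator $T$ is pseudomonotone on $K$ if, for all $u,v\in K$,
$$\langle T(u),v-u\rangle\ge0\ \Rightarrow\ \langle T(v),v-u\rangle\ge0 .$$

With $N_K$ the normal cone, we measure accuracy by
$$\operatorname{res}(u)=\operatorname{dist}(0,T(u)+N_K(u)).$$
The projection residual $e(u,\rho)=u-P_K[u-\rho T(u)]$ satisfies $\|e(u,\rho)\|\le\rho\operatorname{res}(u)$ for every $\rho>0$.

We write $B(c,r)$ for a closed Euclidean ball and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$, continued by zeros. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

Section 3 uses the following assumptions.

**(A1)** $K=\{u:g_0(u)\le1\}$, where $g_0:\mathbb R^n\to\mathbb R$ is differentiable, $\min g_0=0$, and for some $0<R_0\le R$,
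$$\frac{\|v\|^2}{R^2}\le g_0(u+v)-g_0(u)-\langle\nabla g_0(u),v\rangle\le\frac{\|v\|^2}{R_0^2}\quad\forall u,v\in\mathbb R^n .$$
A ball of radius $R$ satisfies this with $R_0=R$.

**(A2)** $T$ is continuously differentiable near $K$ and pseudomonotone on $K$. An integer $m\ge1$ and numbers $L_1>0$, $L_m\ge0$ are known such that $\sigma_1(T'(u))\le L_1$ and $\sigma_m(T'(u))\le L_m$ for all $u\in K$.

**Lemma 1** *Assume (A2), and write $e(u)=e(u,1/L_1)$. For $u,v\in K$:*

*(a) $\operatorname{res}(u-e(u))\le2L_1\|e(u)\|$.*

*(b) $L_1\|e(u)\|\le\|T(u)\|$ and $\|e(u)-e(v)\|\le3\|u-v\|$.*

*(c) If $K=B(u^0,R)$ and $T$ has a zero $u^*\in B(u^0,R/2)$, then $\|T(u)\|\le4\operatorname{res}(u)$.*

*Proof* The operator $T$ is $L_1$-Lipschitz on $K$, and $L_1e(u)-T(u)\in N_K(u-e(u))$. This gives (a). Part (b) holds because $P_K$ is nonexpansive.

Part (c) is clear at interior points. At a boundary point, let $w=T(u)+\beta(u-u^0)$ with $\beta\ge0$. Pseudomonotonicity gives
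$$\tfrac32R\|w\|\ge\langle w,u-u^*\rangle\ge\beta\langle u-u^0,u-u^*\rangle\ge\tfrac12\beta R^2 .$$
Hence $\|T(u)\|\le\|w\|+\beta R\le4\|w\|$. □

**Lemma 2** *Let $F$ be continuously differentiable and pseudomonotone on an open convex set $\Omega$. Let $z\in\Omega$ with $F(z)\ne0$, and put $\nu(z)=F(z)/\|F(z)\|$.*

*(a) [25] $\langle F'(z)v,v\rangle\ge0$ for all $v\perp F(z)$.*

*(b) For a ball $B=B(c,\lambda)\subset\Omega$, the point $z$ solves $VI(F,B)$ if and only if $z+\lambda\nu(z)=c$.*

*(c) Let $B,B'\subset\Omega$ be balls, let $z$ solve $VI(F,B)$ and let $z'$ solve $VI(F,B')$. If $z\in B'$ and $z'\in B$, then $z=z'$.*

*Proof* For (a), pseudomonotonicity gives $\langle F(z+tv)-F(z),tv\rangle\ge0$ for small $t$. Divide by $t^2$ and let $t\to0$.

The function $\langle\nu(z),\cdot\rangle$ has the unique minimizer $c-\lambda\nu(z)$ on $B$. This proves (b).

In (c) we have $\langle F(z'),z-z'\rangle\ge0$, and hence $\langle F(z),z-z'\rangle\ge0$. So $z'$ also minimizes $\langle\nu(z),\cdot\rangle$ on $B$, and $z'=z$. □

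The compression of a linear map $G$ to a subspace $H$ is $G_H=P_HG|_H$.

**Lemma 3** *Suppose that $\langle Av,v\rangle\ge0$ for all $v$. Let $G=(I+A)^{-1}$ and $\dim H=q$. Then*
$$|\det G_H|\ge\prod_{j=1}^q(1+\sigma_j(A))^{-2}.$$

*Proof* We have $\langle Gv,v\rangle\ge\|Gv\|^2$, so the symmetric part $S$ of $G_H$ satisfies $S\succeq(G^\top G)_H\succ0$. The Ostrowski–Taussky inequality [26] states that $|\det G_H|\ge\det S$. By Cauchy interlacing, $\det(G^\top G)_H$ is at least the product of the $q$ smallest eigenvalues of $G^\top G$. These eigenvalues are $\sigma_j(I+A)^{-2}\ge(1+\sigma_j(A))^{-2}$, $j\le q$. □

Let $\gamma_{p,s}$ be the Gaussian measure with mean $p$ and covariance $s^2I$.

**Lemma 4** *Let $D$ be a closed convex set with $\gamma_{0,s}(D)>0$. Let $y$ be the centroid of $\gamma_{0,s}$ restricted to $D$.*

*(a) A half-space whose boundary contains $y$ carries a fraction between $1/e$ and $1-1/e$ of $\gamma_{0,s}(D)$.*

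*(b) $\|y\|^2\le2s^2\log(1/\gamma_{0,s}(D))$.*

*(c) If $p\in D$ and $s'\ge s$, then $\gamma_{p,s'}(D)\le\gamma_{0,s}(D)^{1/2}\exp(\|p\|^2/(2s^2))$.*

*Proof* Part (a) is Grünbaum's inequality for log-concave measures [27], applied to both half-spaces.

By Jensen's inequality, $e^{\langle v,y\rangle}\le e^{s^2\|v\|^2/2}/\gamma_{0,s}(D)$ for every $v$. The choice $v=y/s^2$ gives (b).

In (c), convexity and $p\in D$ give $\gamma_{p,s'}(D)\le\gamma_{p,s}(D)$. The square of the density $d\gamma_{p,s}/d\gamma_{0,s}$ has $\gamma_{0,s}$-integral $e^{\|p\|^2/s^2}$. The Cauchy–Schwarz inequality completes the proof. □

We also use two standard concentration bounds [28, 29].

- A standard Gaussian vector in dimension at most $k$ has norm greater than $2\sqrt k$ with probability at most $e^{-k/2}$.
- If $U$ is uniform on the unit sphere of $\mathbb R^l$, $\|v\|\le1$ and $\theta>0$, then $\Pr(\langle U,v\rangle>\theta)\le e^{-l\theta^2/2}$.

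## 3 Algorithm and convergence results

Assume (A1) and (A2), and fix $\epsilon>0$. With $\kappa$ as in (1), put
$$d=40+\lceil4m\log\kappa\rceil,\qquad k=6400\,d,\qquad \rho=\min\Big\{R_0,\frac{\epsilon}{25600L_m}\Big\},$$
where $\rho=R_0$ if $L_m=0$. Put also
$$b=10^{-3},\qquad r=8b,\qquad s_0=b/\sqrt k,\qquad s=20r/\sqrt k .$$

The method runs in stages. Each stage works on a set $C=\{g\le1\}$ and collects half-spaces in a polyhedron $Q$. Each iteration makes $k$ predictions, followed by either a correction or a restart.

**Algorithm 1**

*Step 1.* Set $g=g_0$, $W=\rho I$ and $Q=\mathbb R^n$.

*Step 2.* Let $u$ minimize $g$ on $Q$, and put $t=1-g(u)$. If $L_1\|e(u)\|\le\epsilon/2$, return $u-e(u)$. Otherwise, if $t\le(12\kappa)^{-2}$, stop with failure.

*Step 3 (predictions).* Put
$$a=W^\top\nabla g(u),\qquad M=W\big(t^{-1}I+t^{-2}aa^\top\big)^{-1/2},\qquad F(y)=M^\top T(u+My),$$
and set $D_0=\mathbb R^n$. For $i=1,\dots,k$, let $y_i$ be the centroid of $\gamma_{0,s_0}$ restricted to $D_{i-1}$. If $F(y_i)=0$, return $u+My_i$. Otherwise set
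$$D_i=D_{i-1}\cap\{y:\langle F(y_i),y-y_i\rangle\le0\}.$$
At the end put $D=D_k$ and $p=P_D(0)$.

*Step 4 (correction).* If $\|p\|\ge b/5$, replace $Q$ by $Q\cap(u+MD)$ and go to Step 2.

*Step 5 (restart).* Let $E=\operatorname{span}\{F(y_1),\dots,F(y_k)\}$. Draw a centered Gaussian vector $\zeta\in E$ with covariance $s^2I_E$. Independently, draw $\lambda$ uniformly from $[r,2r]$. If $\|\zeta\|>0.4$, stop with failure. Otherwise begin a new stage on the ellipsoid $u+MB(p+\zeta,\lambda)$: set
$$W=\lambda M,\qquad g(v)=\|W^{-1}(v-u-M(p+\zeta))\|^2,\qquad Q=\mathbb R^n,$$
and go to Step 2.

**Remark 1** Write $v_i=u+My_i$ for the predictors. Then $u+MD$ is the intersection of the half-spaces $\langle T(v_i),v-v_i\rangle\le0$. If $K=B(u^0,R)$, the iterates of the first stage have the form $u^0-\sum\beta_iT(v_i)$, where $\beta\ge0$ maximizes a concave quadratic function. As in [7], the correction is thus an optimized combination of descent directions.

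**Remark 2** The centroid $y_i$ lies in the span of $F(y_1),\dots,F(y_{i-1})$, so it is given by an integral in fewer than $k$ dimensions. We assume that centroids and convex subproblems are computed exactly, and we count only evaluations of $T$. The constants are chosen to keep the proofs short. No claim is made about running time.

We first show that the solutions of problems on moving balls cannot crowd together unless the direction of the operator changes rapidly in many directions. For an operator $F$ as in Lemma 2, call a point $z$ *regular* if $F(z)\ne0$ and
$$2\sum_{j=1}^k\log\Big(1+\frac{2r\,\sigma_j(F'(z))}{\|F(z)\|}\Big)\le d. \tag{3}$$

**Theorem 1** *Let $F$ be continuously differentiable and pseudomonotone on an open convex set $\Omega\subset\mathbb R^n$. Let $E$ be a subspace of dimension $q$, $1\le q\le k$, and let $0<\delta\le1$. Let $\mathcal A$ be the set of $(\zeta,\lambda)\in E\times[r,2r]$ such that $B(\zeta,\lambda)\subset\Omega$ and $VI(F,B(\zeta,\lambda))$ has a regular solution $z$. On $\mathcal A$ define*
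$$\xi=\zeta-\frac{\lambda}{1+\delta^2}P_E\nu(z).$$
*Then every Borel function $f\ge0$ on $E$ satisfies*
$$\int_{\mathcal A}f(\xi)\,d\zeta\,d\lambda\le2re^d\log(4/\delta)\int_Ef. \tag{4}$$

*Proof* The solution $z$ is unique by Lemma 2(c), so $\xi$ is well defined.

*Lifting.* We first arrange that the direction of the operator is never parallel to the space of centers. In $\mathbb R^n\times E$, consider
$$\hat F(y,w)=(F(y),0),\qquad H=\{(v,\delta v):v\in E\}.$$
The operator $\hat F$ is pseudomonotone on $\Omega\times E$, and its Jacobian has the same singular values as $F'$. Its direction $\hat\nu=(\nu,0)$ satisfies
$$\alpha:=\operatorname{dist}(\hat\nu,H)=\Big(1-\frac{\|P_E\nu\|^2}{1+\delta^2}\Big)^{1/2}\ge\frac\delta2 .$$
For $(\zeta,\lambda)\in\mathcal A$ and $c=(\zeta,\delta\zeta)$, the point $\hat z=(z,\delta\zeta)$ solves $VI(\hat F,B(c,\lambda))$. Moreover, $P_H\hat z=(\xi,\delta\xi)$.

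Let $\mathcal U$ be the set of all $(c,\lambda)\in H\times(0,\infty)$ such that $B(c,\lambda)\subset\Omega\times E$ and $VI(\hat F,B(c,\lambda))$ has a solution $\hat z$ with $\hat F(\hat z)\ne0$. This solution is unique, and
$$\hat z+\lambda\hat\nu(\hat z)=c. \tag{5}$$
On $\mathcal U$ define
$$\Psi(c,\lambda)=(P_H\hat z,\;h),\qquad h=\operatorname{dist}(\hat z,H)=\lambda\alpha .$$

*Injectivity.* Suppose that $\Psi(c,\lambda)=\Psi(c',\lambda')$. The corresponding solutions $\hat z$ and $\hat z'$ are then equidistant from every point of $H$. Hence each of them lies in the ball of the other, and Lemma 2(c) gives $\hat z=\hat z'$. It follows that $\lambda=h/\alpha=\lambda'$, and then $c=c'$ by (5).

*The Jacobian.* Let $\Pi$ be the orthogonal projection onto $\hat\nu^\perp$. The derivative of the left side of (5) with respect to $\hat z$ is
$$I+\lambda\Pi\hat F'(\hat z)/\|\hat F(\hat z)\|.$$
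This map preserves the component along $\hat\nu$ and maps $\hat\nu^\perp$ into itself. On $\hat\nu^\perp$ it equals $I+A$, where $\langle Av,v\rangle\ge0$ by Lemma 2(a), and
$$\sigma_j(A)\le\lambda\sigma_j(F'(z))/\|F(z)\|.$$
It therefore has an inverse $\Gamma$, which preserves the component along $\hat\nu$ and equals $G=(I+A)^{-1}$ on $\hat\nu^\perp$. By the implicit function theorem and Lemma 2(b), the set $\mathcal U$ is open, $\hat z$ is continuously differentiable on it, and
$$d\hat z=\Gamma(dc-\hat\nu\,d\lambda).$$

Write $\hat\nu=P_H\hat\nu+\alpha\omega$ with a unit vector $\omega\perp H$, and put $H^+=H\oplus\mathbb R\omega$. Then $dh=-\langle\omega,d\hat z\rangle$. Up to an isometry, $\Psi'$ is therefore the composition of two maps:

- the map $(dc,d\lambda)\mapsto dc-\hat\nu\,d\lambda$ from $H\times\mathbb R$ to $H^+$, whose determinant has absolute value $\alpha$;
- the compression $\Gamma_{H^+}$.

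Decompose $H^+=\mathbb R\hat\nu\oplus H_1$, where $H_1=H^+\cap\hat\nu^\perp$ has dimension $q$. In this decomposition $\Gamma_{H^+}$ is block triangular, with diagonal blocks $1$ and $G_{H_1}$. In particular, the derivative of $\hat\nu$ along $\hat\nu$, on which Lemma 2(a) gives no information, does not enter the determinant. At points that come from $\mathcal A$, Lemma 3 and (3) yield
$$|\det\Psi'|=\alpha|\det G_{H_1}|\ge\alpha e^{-d}\ge\frac{h}{2r}e^{-d}.$$

*Change of variables.* At these points $r\delta/2\le h\le2r$. The identification $v\mapsto(v,\delta v)$ multiplies volumes by the same constant in the domain and in the range of $\Psi$. Since $\Psi$ is injective,
$$\int_{\mathcal A}f(\xi)\,d\zeta\,d\lambda\le e^d\int_{r\delta/2}^{2r}\frac{2r}{h}\,dh\int_Ef .$$
This is (4). □

Next we describe one stage. Set $\mu=\rho^2/R^2$ in the first stage and $\mu=1$ in later stages. In every stage $\mu\le1$, $\min g=0$, and
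$$\mu\|w\|^2\le g(v+Ww)-g(v)-\langle\nabla g(v),Ww\rangle\le\|w\|^2\quad\forall v,w. \tag{6}$$

For an invertible matrix put $\chi(W)=\|W\|^2\|W^{-1}\|$. For $n\ge2$, this is the largest radius of curvature of the ellipsoid $WB(0,1)$. The function $\chi$ is submultiplicative and positively homogeneous of degree one, and $\chi(W)\ge\|W\|$. From now on, $\Omega$ is the open ball of radius $1/2$ about the origin.

**Proposition 1** *The following statements hold throughout Algorithm 1.*

*(i) $C\subset K$, and $Q$ contains every solution $z$ of $VI(T,C)$. Moreover, $0\le t\le1$ and $\|u-z\|\le R\sqrt t$.*

*(ii) $u+M\Omega\subset C$, $\|y_i\|\le\sqrt2\,b$ and $\gamma_{0,s_0}(D)\le e^{-0.45k}$.*

*(iii) $\|M\|\le\|W\|$ and $\chi(M)\le2\chi(W)$. After $j$ restarts, $\chi(W)\le30^{-j}\rho$.*

*(iv) A correction replaces $t$ by a number that is at most $(1-\mu b^2/25)\,t$.*

*Proof* We argue by induction along the run. Suppose that $C\subset K$, that $Q$ contains all solutions of $VI(T,C)$, and that the bound on $\chi(W)$ holds. All three are true after Step 1.

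Let $z$ be a solution. Then $g(u)\le g(z)\le1$ and $\langle\nabla g(u),z-u\rangle\ge0$. By (6), $\mu\|W^{-1}(z-u)\|^2\le t$. In the first stage $\|W\|/\sqrt\mu=R$, and in later stages $\|W\|/\sqrt\mu\le\chi(W)\le R$. This proves (i).

Write $M=WZ$. For $w=Zy$, the definition of $Z$ gives
$$\|y\|^2=\frac{\|w\|^2}{t}+\frac{\langle a,w\rangle^2}{t^2}. \tag{7}$$
By (6) and (7),
$$g(u+My)\le1-t+t\|y\|+t\|y\|^2<1\quad\text{for }y\in\Omega .$$
Lemma 4(a) gives $e^{-i}\le\gamma_{0,s_0}(D_i)\le(1-1/e)^i\le e^{-0.45i}$. Lemma 4(b) then gives $\|y_i\|^2\le2ks_0^2=2b^2$. This proves (ii).

All predictors therefore lie in $C$. By pseudomonotonicity, their half-spaces contain every solution of $VI(T,C)$. So a correction preserves the induction hypothesis.

Taking $v=u$ and $w=-a/2$ in (6) gives $\|a\|^2\le4g(u)=4(1-t)$. Hence
$$\|Z\|^2\le t,\qquad \|Z^{-1}\|^2\le\frac1t+\frac{4(1-t)}{t^2}\le\frac4{t^2}.$$
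Thus $\|M\|\le\|W\|$ and $\chi(M)\le2\chi(W)$. At a restart,
$$\chi(\lambda M)\le4r\chi(W)\le\chi(W)/30.$$
Also $\|p\|+\|\zeta\|+\lambda<1/2$, so the new set lies in $u+M\Omega\subset K$. This proves (iii) and shows that a restart preserves the induction hypothesis.

Finally, let $u^+=u+My$ be the iterate after a correction, and put $w=Zy$. Since $y\in D$, we have $\|y\|\ge b/5$. Since $u^+$ belongs to the old polyhedron $Q$, we have $\langle a,w\rangle\ge0$. By (6) and (7),
$$g(u^+)-g(u)\ge\mu t\Big(\frac{\langle a,w\rangle}t+\frac{\|w\|^2}t\Big)\ge\mu t\min\{1,\|y\|^2\}.$$
This proves (iv). □

The next proposition explains the restart. If the predictors fail to produce a substantial correction, a random smaller problem has, with high probability, a solution at which $T$ is small.

**Proposition 2** *Suppose that Step 5 is reached. Conditionally on the past, the following event has probability at least $1-9ke^{-d}$: we have $\|\zeta\|\le0.4$, and every solution $v$ of the variational inequality for $T$ on $u+MB(p+\zeta,\lambda)$ satisfies $\|T(v)\|<\epsilon/4$.*

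*Proof* The operator $F$ is continuously differentiable and pseudomonotone on $\Omega$. The solutions in question are the points $v=u+Mz$, where $z$ solves $VI(F,B(p+\zeta,\lambda))$.

*Points where $T$ is not small are regular.* Let $z\in\Omega$ and $v=u+Mz$, with $\|T(v)\|\ge\epsilon/4$. By Proposition 1(iii),
$$\frac{2r\,\sigma_j(F'(z))}{\|F(z)\|}\le\frac{8r\chi(M)\,\sigma_j(T'(v))}{\epsilon}\le\frac{\rho\,\sigma_j(T'(v))}{\epsilon}.$$
The left side of (3) is therefore at most
$$2m\log\kappa+2k\rho L_m/\epsilon\le d/2+d/2.$$
So $z$ is regular.

Since $2s\sqrt k=0.32$, the probability that $\|\zeta\|>0.4$ is at most $e^{-k/2}\le ke^{-d}$. It remains to bound by $8ke^{-d}$ the probability that the random ball lies in $\Omega$ and has a regular solution.

*The polyhedron is small.* Let $s'=s\sqrt{1.1}$. We have $p\in D$ and $\|p\|^2/(2s_0^2)\le k/50$. Lemma 4(c) and Proposition 1(ii) give
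$$\gamma_{p,s'}(D)\le e^{-0.225k+0.02k}\le e^{-k/5}.$$

Now move the origin to $p$. Then $\|y_i\|\le2b=r/4$. Let $\varphi_s$ denote the density of the centered Gaussian measure on $E$ with covariance $s^2I_E$. Put $\delta=e^{-k}$, and let $D^+$ be the set of points of $E$ within distance $2r\delta^2$ of $D\cap E$.

The set $D$ is invariant under translations by $E^\perp$, and $D^+\setminus D$ is covered by $k$ slabs of width $2r\delta^2$. Hence
$$\int_{D^+}\varphi_{s'}\le e^{-k/5}+2kr\delta^2/s\le2e^{-k/5}. \tag{8}$$

*Comparison of densities.* Take $\mathcal A$ and $\xi$ from Theorem 1. Let $(\zeta,\lambda)\in\mathcal A$, with solution $z=\zeta-\lambda\nu$. Note that $r^2/s^2=k/400=16d$.

Suppose first that $\langle\nu,z\rangle\le-r/4$. Then $\langle F(z),y_i-z\rangle\ge0$ for all $i$. By pseudomonotonicity, $z\in D$, and so $P_Ez\in D$. Since $\|\xi-P_Ez\|\le2r\delta^2$, we get $\xi\in D^+$. Also $\|\xi-\zeta\|\le2r$, so $\|\xi\|^2\le1.1\|\zeta\|^2+44r^2$. Therefore
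$$\varphi_s(\zeta)\le1.1^{k/2}e^{20r^2/s^2}\varphi_{s'}(\xi)\le e^{k/10}\varphi_{s'}(\xi).$$

Suppose next that $\langle\nu,z\rangle>-r/4$. Then $\langle P_E\nu,\zeta\rangle=\langle\nu,\zeta\rangle\ge3\lambda/4$. With $\theta=(1+\delta^2)^{-1}\in[1/2,1]$,
$$\|\xi\|^2\le\|\zeta\|^2-\tfrac32\theta\lambda^2+\theta^2\lambda^2\le\|\zeta\|^2-r^2/4 .$$
Hence $\varphi_s(\zeta)\le e^{-2d}\varphi_s(\xi)$.

In both cases $\varphi_s(\zeta)\le f(\xi)$, where
$$f=e^{k/10}\varphi_{s'}\mathbf 1_{D^+}+e^{-2d}\varphi_s.$$
By (8), $\int_Ef\le2e^{-k/10}+e^{-2d}\le2e^{-2d}$. Theorem 1 now gives
$$\Pr(\mathcal A)=\frac1r\int_{\mathcal A}\varphi_s(\zeta)\,d\zeta\,d\lambda\le4(k+2)e^{-d}\le8ke^{-d}.\qquad\square$$

We can now prove the complexity bound.

**Theorem 2** *Assume (A1) and (A2). Algorithm 1 always stops after*
$$O\Big(m\log^2\kappa\,\Big[\frac{L_m^2R^2}{\epsilon^2}+\frac{R^2}{R_0^2}+\log\kappa\Big]\Big) \tag{9}$$
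*evaluations of $T$, all at points of $K$. With probability at least $1-e^{-20}\kappa^{-2m}$, it returns a point $\tilde u\in K$ with $\operatorname{res}(\tilde u)\le\epsilon$.*

*In particular, if $K$ is a ball of radius $R$ and $m$ attains the minimum in (1), then $O(N^*\log^3\kappa)$ evaluations suffice.*

*Proof* By Lemma 1(a), every returned point has residual at most $\epsilon$.

*Number of restarts.* Suppose that Step 5 is reached. Since $9ke^{-d}<1$, Proposition 2 shows that some $v\in u+M\Omega$ has $\|T(v)\|<\epsilon/4$. The first test in Step 2 failed at $u$, so $\|T(u)\|>\epsilon/2$ by Lemma 1(b). Therefore
$$\epsilon/4<L_1\|u-v\|\le L_1\|M\|/2\le L_1\chi(W)/2 .$$
By Proposition 1(iii), the number $j$ of earlier restarts satisfies $30^j<2\kappa$. Thus Step 5 is reached at most $2+\log\kappa\le d$ times.

*Number of evaluations.* By Proposition 1(iv) and the second test in Step 2, a stage has $O(\mu^{-1}\log\kappa)$ iterations. In the first stage,
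$$\mu^{-1}=R^2/\rho^2=O(L_m^2R^2/\epsilon^2+R^2/R_0^2).$$
In each of the $O(\log\kappa)$ later stages, $\mu=1$. An iteration uses at most $k+1=O(m\log\kappa)$ evaluations. The method never returns to an earlier stage, so the costs of the stages add. This gives (9).

*Probability of failure.* Since $d\ge40$, the event of Proposition 2 occurs at every visit to Step 5, except with probability at most
$$9kd\,e^{-d}=57600\,d^2e^{-d}\le e^{-d/2}\le e^{-20}\kappa^{-2m}.$$
Assume that it does. Then the method does not fail in Step 5.

Let $z$ be a solution of $VI(T,C)$ in any stage. In the first stage, $e(z)=0$. In a later stage, $L_1\|e(z)\|\le\|T(z)\|<\epsilon/4$. If $t\le(12\kappa)^{-2}$, Proposition 1(i) gives $\|u-z\|\le\epsilon/(12L_1)$. By Lemma 1(b),
$$L_1\|e(u)\|\le L_1\|e(z)\|+3L_1\|u-z\|\le\epsilon/2 .$$
So the method does not fail in Step 2 either. □

**Corollary 1** *Suppose that (A2) holds on $B(u^0,R)$ and that $T$ has a zero in $B(u^0,R/2)$. With the probability stated in Theorem 2, a point with $\|T(\tilde u)\|\le4\epsilon$ is found in*
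$$O\big(m\log^2\kappa\,[L_m^2R^2/\epsilon^2+\log\kappa]\big)$$
*evaluations.*

*Proof* Combine Theorem 2 with Lemma 1(c). □

**Corollary 2** *Let $K$ be any closed convex set with $B(0,r_0)\subset K\subset B(0,R)$, where $r_0>0$. Assume (A2), $\|T\|\le G_0$ on $K$, and $0<\epsilon\le G_0$. With the probability stated in Theorem 2, a point $\tilde u\in K$ with*
$$\max_{v\in K}\langle T(\tilde u),\tilde u-v\rangle\le3R\epsilon$$
*is found in $O\big(m\log^2\kappa\,[(L_m^2+G_0^2/r_0^2)R^2/\epsilon^2+\log\kappa]\big)$ evaluations.*

*Proof* Put $\eta=\epsilon/G_0$ and
$$g_0(u)=\frac{\|u\|^2}{R^2}+\frac{\operatorname{dist}^2(u,(1-\eta)K)}{\eta^2r_0^2}.$$
The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient. Hence $K'=\{g_0\le1\}$ satisfies (A1) with $R_0=\eta r_0/\sqrt2$. Moreover,
$$(1-\eta)K\subset K'\subset(1-\eta)K+\eta B(0,r_0)\subset K .$$
Apply Theorem 2 on $K'$. For $v\in K$, the returned point satisfies
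$$\langle T(\tilde u),\tilde u-v\rangle=\langle T(\tilde u),\tilde u-(1-\eta)v\rangle-\eta\langle T(\tilde u),v\rangle\le2R\epsilon+\eta G_0R=3R\epsilon.\qquad\square$$

**Remark 3** Algorithm 1 is deterministic until it first reaches Step 5. At that moment, $u$ lies within distance $\rho/2$ of a point where $\|T\|<\epsilon/4$. Randomness serves only to pass from there to a point with small residual. We do not know whether (9) can be attained deterministically.

## 4 Worst-case examples

We test the bound of Theorem 2 on two families of problems. In this section a *method* is any randomized procedure that knows $K$, $\epsilon$ and the numbers $L_j$, evaluates $T$ at adaptively chosen points of $K$, and outputs a point of $K$.

**Example 1** Fix an integer $N\ge1$. For $x\in\mathbb R^N$, let $\tau(x)>0$ be the unique root of
$$S(\tau,x):=\sum_{i=1}^N4(\tau-i+1)_+^2e^{-x_i}=1. \tag{10}$$
Let $p_i(x)$ be the $i$th term of the sum at $\tau=\tau(x)$. Then $p(x)$ is a probability vector.

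Choose a $C^1$ function $\psi:[0,\infty)\to[0,1]$ with $|\psi'|\le1$ that equals $1$ on $[0,1]$, is positive on $[0,3)$ and vanishes on $[3,\infty)$. Define
$$V(x)=-\psi\Big(\frac{\tau(x)}N\Big)\frac{p(x)}{\|p(x)\|},\qquad \ell=\log(36N^3).$$

**Lemma 5** *The operator $V$ is continuously differentiable and pseudomonotone on $\mathbb R^N$. Moreover:*

*(a) $\sigma_j(V'(x))\le4/\sqrt j$ for all $x$ and $j$.*

*(b) $V(\ell,\dots,\ell)=0$.*

*(c) If $x_i\le1$, then $\|V(x)\|=1$, and $V(x)$ is unchanged when the terms with index greater than $i$ in (10) are replaced by zero.*

*Proof* Put $q_i=8(\tau-i+1)_+e^{-x_i}$ and $Z=\sum_iq_i$. Since $q_i\ge2p_i/\tau$, we have $Z\ge2/\tau>0$. By the implicit function theorem, $\tau$ and $p$ are $C^1$, with
$$\nabla\tau=p/Z,\qquad p'=-\operatorname{diag}(p)+qp^\top/Z .$$
Thus $\|p'\|_F\le2\|p\|$ in the Frobenius norm, and $\|\nabla\tau\|\le\tau/2$. It follows that $\|V'\|_F\le2+3/2<4$, which gives (a).

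The function $S(\tau,\cdot)$ is convex, so
$$S(\tau(x),x')\ge1-\langle p(x),x'-x\rangle\quad\forall x,x'. \tag{11}$$
To prove pseudomonotonicity, let $\langle V(x),x'-x\rangle\ge0$. We may assume $V(x')\ne0$. If $V(x)\ne0$, then (11) gives $\tau(x')\le\tau(x)$. If $V(x)=0$, then $\tau(x')<3N\le\tau(x)$. In both cases $S(\tau(x'),x)\le1$. Exchanging $x$ and $x'$ in (11) gives $\langle p(x'),x-x'\rangle\ge0$. This means that $\langle V(x'),x'-x\rangle\ge0$.

At $x=(\ell,\dots,\ell)$ we have $S(3N,x)\le1$, which proves (b).

If $x_i\le1$, the $i$th term of $S(i,x)$ is at least $4/e>1$. Hence $\tau(x)<i\le N$, and all later terms vanish at the root. This proves (c). □

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $K=B(0,R)\subset\mathbb R^n$, $\epsilon>0$ and $L_1\ge\dots\ge L_n\ge L_{n+1}=0$. Consider the operators $T$ that are continuously differentiable and pseudomonotone on $K$, with $\sigma_j(T'(u))\le L_j$ for all $u\in K$ and all $j$.*

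*Suppose that a method uses at most $J$ evaluations and, for each such $T$, outputs a point of residual at most $\epsilon$ with probability at least $1/2$. Then*
$$J+1\ge\frac{c\,N^*}{\log^3(2N^*)}.$$

*Proof* Let $N$ be the largest positive integer with $3200N\ell^3\le N^*$, where $\ell=\log(36N^3)$. If there is none, $N^*$ is bounded by an absolute constant and the assertion is trivial. Otherwise it suffices to show that $J\ge N$.

*The operators.* Since $N^*\le n+1$, we have $n-N+1\ge3000N\ell^3$. Let $U$ be a uniformly random $n\times N$ matrix with orthonormal columns $U_1,\dots,U_N$. Put
$$\beta=\frac{R}{2\ell\sqrt N},\qquad T(u)=5\epsilon\,UV(U^\top u/\beta).$$
This operator is pseudomonotone, its Jacobian has rank at most $N$, and it has a zero of norm $R/2$.

For $j\le N$, the definition of $N^*$ gives $jL_j^2R^2/\epsilon^2\ge N^*-j\ge N^*/2$. By Lemma 5(a),
$$\sigma_j(T'(u))^2\le\frac{1600N\ell^2\epsilon^2}{jR^2}\le\frac{N^*\epsilon^2}{2jR^2}\le L_j^2 .$$
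So $T$ belongs to the class.

*Hidden columns.* Suppose that $J<N$, and fix the internal randomness of the method. We may assume that it evaluates $T$ at $u_1,\dots,u_{N-1}$ and outputs $u_N$.

Consider a simulated run in which the $i$th answer is computed from only the first $i$ terms of (10). In this run, $u_i$ depends only on $U_1,\dots,U_{i-1}$. Given these columns, $U_i$ is uniform on the unit sphere of their orthogonal complement. Therefore
$$\Pr\big(\langle U_i,u_i\rangle>\beta\text{ for some }i\le N\big)\le N\exp\Big(-\frac{n-N+1}{8N\ell^2}\Big)\le Ne^{-375\ell}<\frac14 .$$

Outside this event, Lemma 5(c) shows by induction that the simulated run is the true run, and that $\|T(u_N)\|=5\epsilon$. Lemma 1(c) then gives $\operatorname{res}(u_N)>\epsilon$. Averaging over the internal randomness, we find a matrix $U$ for which the method succeeds with probability less than $1/4$. This contradiction proves the theorem. □

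For instance, let $L_j=Lj^{-a}$ for $j\le n$, with $a>0$ and $LR\ge\epsilon$. Theorems 2 and 3 show that the randomized complexity on a ball is, up to logarithmic factors,
$$\min\big\{n,\ (LR/\epsilon)^{\min\{2,\,1/a\}}\big\}.$$
In high dimension, no number of predictors improves the extragradient exponent $2$ when $a\le1/2$. For every $a>1/2$, Algorithm 1 improves it.

**Example 2** Take a rooted tree of depth $N$ in which every vertex other than a leaf has $4N$ children. Index the coordinates by the vertices other than the root. Let $K_N$ be the convex hull of the indicator vectors of the paths from the root to the leaves. Then $K_N\subset B(0,\sqrt N)$. For $u\in K_N$, the coordinates at each depth sum to one, and the coordinates do not increase along a path.

Fix a path $v_1,\dots,v_N$ with indicator vector $u^*$, and let $\mathbf e_v$ be the coordinate vectors. Define a $C^1$ curve $a$ by $a(\tau)=\mathbf e_{v_1}$ for $\tau\le1$, by $a(\tau)=\mathbf e_{v_N}$ for $\tau\ge N$, and by
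$$a(i+\theta)=\mathbf e_{v_i}+(3\theta^2-2\theta^3)(\mathbf e_{v_{i+1}}-\mathbf e_{v_i}),\qquad 0\le\theta\le1,\quad 1\le i<N.$$
For $u\in K_N$, the function $\langle a(\cdot),u\rangle$ is nonincreasing. Hence the equation
$$\langle a(\tau),u\rangle=\frac12+\frac{\tau}{4N} \tag{12}$$
has a unique real root $\tau(u)$. Put $T(u)=-a(\tau(u))$.

**Theorem 4** *The operators of Example 2 are continuously differentiable and pseudomonotone on $K_N$, and satisfy*
$$\|T\|\le1,\qquad \sigma_1(T')\le9N,\qquad \sigma_2(T')=0.$$
*For every method that uses fewer than $N$ evaluations, there is a path for which, with probability at least $3/4$, the output $u$ satisfies*
$$\max_{v\in K_N}\langle T(u),u-v\rangle\ge\frac14,\qquad \operatorname{res}(u)\ge\frac1{8\sqrt N}.$$

*Proof* The implicit function theorem shows that $\tau$ is $C^1$ near $K_N$, with $\|\nabla\tau\|\le4N$ on $K_N$. Since $T'=-a'(\tau)\nabla\tau^\top$ and $\|a'\|\le3/\sqrt2$, the bounds on the singular values follow.

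By (12), each of the inequalities $\langle T(u),v-u\rangle\ge0$ and $\langle T(v),v-u\rangle\ge0$ is equivalent to $\tau(v)\le\tau(u)$. So $T$ is pseudomonotone.

If the $v_i$-coordinate of $u$ is at most $1/2$, then $\tau(u)<i$. In that case $T(u)$ can be computed from the curve stopped at $\mathbf e_{v_i}$.

Choose the path uniformly at random. As in Theorem 3, let $u_1,\dots,u_{N-1}$ be the queries and $u_N$ the output, and simulate the $i$th answer with the curve stopped at $\mathbf e_{v_i}$. Then $u_i$ depends only on $v_1,\dots,v_{i-1}$ and on the internal randomness. At most one coordinate of $u_i$ at depth $i$ exceeds $1/2$, and it is the $v_i$-coordinate with probability at most $1/(4N)$.

With probability at least $3/4$, the simulation is therefore exact and $\tau(u_N)<N$. In that case
$$\langle T(u_N),u_N-u^*\rangle=\frac12-\frac{\tau(u_N)}{4N}\ge\frac14 .$$
The bound on the residual follows because $\|u_N-u^*\|\le2\sqrt N$. Averaging over the paths completes the proof. □

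In Example 2, with $R=\sqrt N$ and $\epsilon=1/(9\sqrt N)$, formula (1) gives $N^*\le2$ and $\kappa=O(N^2)$. Nevertheless $\Omega(\sqrt\kappa)$ evaluations are necessary. The bound $O(N^*\log^3\kappa)$ for balls therefore cannot hold on all convex sets, even for Jacobians of rank one.
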